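# Identifying Learnwares with Trained Features: A Canonical Specification and Its Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market retrieves models by comparing specifications that different parties compute separately. In the Reduced Neural Conditional Mean Embedding (RNCME) of Mao & Li (2026), each party trains its own feature map and submits only the resulting operator. The existing guarantee treats the feature map as fixed. In this work, we ask what the specification converges to when the map is trained, and how fast. For every convex class of bounded input kernels, we prove that the excess loss controls the fourth power of the distance, up to rotation, to a single canonical operator. With $n$ samples, $d$ features and regularization $\lambda$, the worst-case normalized error has order $(n\lambda)^{-1/6}+(d\lambda)^{-1/2}$ for unrestricted features and deterministic labels, and every local minimizer achieves it. For a single layer of neurons of pseudo-dimension $p$ and arbitrary labels, the order is $(p/(n\lambda))^{1/8}+(d\lambda)^{-1/4}$. All four terms have matching lower bounds, and the two statistical lower bounds hold for every estimator.

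## 1. Introduction

A learnware is a trained model together with a specification of its task (Zhou, 2016). Since the market sees nobody's data, retrieval relies on a basic property: parties with the same task should produce nearly the same specification.

For kernel mean embeddings (Wu et al., 2023), this follows from the law of large numbers, because everyone uses the same kernel. RNCME (Mao & Li, 2026) is different. Each party trains a bounded feature map $\phi$, regresses the embedded outputs on it, and submits a compressed form of the regression operator $\widehat U$. The market compares these operators without seeing the feature maps. The error bound of Mao & Li (2026, Theorem 3.4) takes its statistical term from the theory of fixed kernels, so it does not cover the training step.

Training matters here. For example, permuting the neurons preserves the loss but permutes the columns of $\widehat U$. The market can undo this by aligning the operators. However, two equally good feature maps may also use entirely different neurons, and then no rotation relates them. This raises the question: *does a trained specification have a well-defined limit, and how many samples and features are needed to reach it?*

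In this work, we show that the limit exists and determine the worst-case rates, listed in Table 1.

*Table 1.* Error in the aligned distance of Section 2.3. The last two rows are new, and each of their entries is sharp up to a constant when it is below one. The statistical lower bound in the last row assumes $p\geqslant 8\log_2(2n/\lambda)$.

| Feature map | Labels | Statistical error | Width error |
|---|---|---|---|
| Fixed | arbitrary | $(n\lambda)^{-1/2}$ | none |
| Trained, unrestricted | deterministic | $(n\lambda)^{-1/6}$ | $(d\lambda)^{-1/2}$ |
| Trained, single layer | arbitrary | $(p/(n\lambda))^{1/8}$ | $(d\lambda)^{-1/4}$ |

Our contributions are the following:

- We prove a dimension-free growth inequality. It shows that the optimal operator is unique up to rotation, even when the optimal feature map is not.
- For unrestricted features, we show that every local minimizer of width $d$ has loss within $O((d\lambda)^{-2})$ of the best infinite-dimensional kernel.
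- We determine the minimax statistical exponents $1/6$ and $1/8$, with no logarithmic gaps.

Section 2 fixes the setting, Section 3 states the upper bounds, and Section 4 the lower bounds. Sections 5 and 6 discuss related work and limitations. The appendices contain the full proofs.

## 2. Preliminaries

### 2.1. Notations

A task is a distribution $P$ of $(X,Y)$, and $P_n$ is the empirical distribution of $n$ i.i.d. samples. We also write $Pg$ and $P_ng$ for the corresponding means. The output kernel has a separable RKHS $\mathcal G$ and feature map $\psi$, and we put $Z=\psi(Y)$. Input feature maps are measurable and take values in $\ell_2\supset\mathbb R^d$.

We write $g\otimes h$ for the operator $x\mapsto\langle h,x\rangle g$, and $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms. The constants $c,C>0$ are absolute unless stated otherwise. Suprema over function classes are assumed measurable.

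### 2.2. Reduced Neural Conditional Mean Embedding

Following Xu et al. (2021), RNCME minimizes the empirical version of

$$J_P(U,\phi)=\mathbb E\|Z-U\phi(X)\|^2+\lambda\|U\|_{\rm HS}^2. \tag{1}$$

Eliminating $U$ gives the training loss of Mao & Li, up to an affine change. The fitted operator is then compressed to $\widetilde U=\Psi_VR$, with $m$ synthetic outputs $V$ and weights $R\in\mathbb R^{m\times d}$.

Throughout, $\|\psi\|\leqslant1$, $\|\phi\|\leqslant1$ and $0<\lambda\leqslant1$. A feature bound $B_X$ is absorbed by replacing $\lambda$ with $\lambda/B_X^2$.

For fixed $\phi$, we call the minimizer $U$ of (1) the *ridge solution*. With $e=Z-U\phi(X)$, it satisfies

$$\lambda U=\mathbb E[e\otimes\phi],\qquad \mathbb E\|e\|^2\leqslant1,\qquad \lambda\|U\|_1\leqslant1,\qquad \lambda\|U\|_{\rm HS}^2\leqslant\tfrac14. \tag{2}$$

The first relation is the normal equation. The second follows by comparison with $U=0$, and together they give the third. The fourth follows from $\lambda\|U\|_{\rm HS}^2=\mathbb E\langle e,U\phi\rangle\leqslant\mathbb E\|e+U\phi\|^2/4$.

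### 2.3. The Aligned Distance

For an orthogonal operator $O$ on $\ell_2$, the change $(U,\phi)\mapsto(UO,O^*\phi)$ preserves (1). We therefore use the Procrustes pseudometric (Masarotto et al., 2019):

$$D(U,W)^2=\lambda\inf_O\|U-WO\|_{\rm HS}^2=\lambda\left(\|U\|_{\rm HS}^2+\|W\|_{\rm HS}^2-2\|U^*W\|_1\right). \tag{3}$$

The factor $\lambda$ makes $D$ invariant under the rescaling above, and gives $D\leqslant1$ between ridge solutions.

Let $S=UU^*$ and $T=WW^*$. Then $\|U^*W\|_1=\|S^{1/2}T^{1/2}\|_1\geqslant\operatorname{tr}(S^{1/2}T^{1/2})$. The inequality $\|S^{1/2}-T^{1/2}\|_{\rm HS}^2\leqslant\|S-T\|_1$ of Powers & Størmer (1970) thus yields

$$D(U,W)^2\leqslant\lambda\|UU^*-WW^*\|_1. \tag{4}$$

For a fixed $\phi$, the empirical and population ridge solutions satisfy $(\widehat U-U)(P_n[\phi\otimes\phi]+\lambda I)=(P_n-P)[e\otimes\phi]$. Hence $\mathbb E D(\widehat U,U)^2\leqslant1/(n\lambda)$, which is the first row of Table 1.

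## 3. The Canonical Specification

### 3.1. Existence and Uniqueness

**Assumption 3.1.** The class $\mathcal F$ consists of all feature maps whose kernels $\langle\phi(x),\phi(x')\rangle$ lie in a given nonempty convex set.

We study two examples.

- The *unrestricted class* $\mathcal F_{\rm all}$ contains every map into the unit ball.
- The *single-layer class* $\mathcal F_{\mathcal N}$ is defined by a family $\mathcal N$ of neurons $h:\mathcal X\to[-1,1]$. Its kernels are the finite convex combinations of the kernels $h(x)h(x')$. It contains every *width-$d$ layer* $d^{-1/2}(h_1,\dots,h_d)$.

Let $J_P^\star$ be the infimum of (1) over all $U$ and all $\phi\in\mathcal F$.

**Theorem 3.2.** *Under Assumption 3.1, every task $P$ has an operator $U_\star=U_\star(P)$ such that*

$$D(U,U_\star)^4\leqslant2\left(J_P(U,\phi)-J_P^\star\right)$$

*for all $\phi\in\mathcal F$ and all $U$ with $\lambda\|U\|_{\rm HS}^2\leqslant1$. This determines $U_\star$ up to distance zero.*

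We call $U_\star$ the *canonical specification*. The theorem needs no eigengap, and the infimum need not be attained.

*Proof Sketch.* Convexity makes the optimal prediction $f_\star$ unique. The normal equation gives $\lambda UU^*=\mathbb E[(Z-f)\otimes f]$ for $f=U\phi$, so the prediction determines $UU^*$. A quantitative form of this argument, combined with (4), gives the result. See Appendix A.

### 3.2. The Price of a Finite-Dimensional Feature Map

RNCME uses finitely many features to save computation. The next theorem bounds what this costs, without assuming that training finds a global optimum.

**Theorem 3.3.** *Let $\mathcal F=\mathcal F_{\rm all}$ and let $P$ be finitely supported. Let $\phi$ be any local minimizer of $\min_UJ_P(U,\phi)$ among maps from the support of $P_X$ to the unit ball of $\mathbb R^d$. Then its ridge solution $U$ satisfies*

$$J_P(U,\phi)-J_P^\star\leqslant\left(\frac{13}{d\lambda}\right)^2,\qquad D(U,U_\star)\leqslant\frac5{\sqrt{d\lambda}}.$$

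*Proof Sketch.* By (2), half of the singular values of $U$ are $O(1/(d\lambda))$. Second-order optimality along these directions bounds the excess loss $G$ by $C(d\lambda)^{-2}+C(d\lambda)^{-1}D(U,U_\star)^2$. Theorem 3.2 bounds $D(U,U_\star)^2$ by $\sqrt{2G}$, and we solve for $G$. See Appendix B.

### 3.3. The Statistical Error of Trained Features

**Theorem 3.4.** *Let $\mathcal F=\mathcal F_{\rm all}$ and let $Y$ be a function of $X$. Let $\widehat U$ be the ridge solution of any width-$d$ local minimizer for $P_n$. Then*

$$\left(\mathbb E D(\widehat U,U_\star(P))^4\right)^{1/4}\leqslant3(n\lambda)^{-1/6}+5(d\lambda)^{-1/2}.$$

Thus $d\asymp(n/\lambda^2)^{1/3}$ features suffice to reach the statistical error.

The assumption on labels reflects the flexibility of $\mathcal F_{\rm all}$. When the sampled inputs are distinct, the empirical problem depends only on the outputs, so it cannot distinguish noise from signal. Likewise, $U_\star(P)$ depends only on the distribution of $\mathbb E[Z\mid X]$, which for deterministic labels is determined by $P_Y$. Any further information in a fully trained specification comes from restricting the architecture. The next theorem treats such a restriction and allows arbitrary noise.

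**Theorem 3.5.** *Let $\mathcal F=\mathcal F_{\mathcal N}$, where $\mathcal N$ has pseudo-dimension at most $p$, with $p\geqslant1$. Suppose that a width-$d$ layer and its ridge solution $\widehat U$ minimize $J_{P_n}$ over width-$d$ layers to within $\varepsilon$. Then, for every $P$,*

$$\left(\mathbb E D(\widehat U,U_\star(P))^4\right)^{1/4}\leqslant C\left[\left(\frac p{n\lambda}\right)^{1/8}+(d\lambda)^{-1/4}+\varepsilon^{1/4}\right].$$

Sigmoid neurons on $\mathbb R^q$, as used by Mao & Li, have $p\leqslant q+1$. An unnormalized layer with regularization $\lambda_0$ corresponds to $\lambda=\lambda_0/d$, so the width term is small only when $\lambda_0$ is large.

*Proof Sketch.* For both theorems, we apply Theorem 3.2 to $P_n$ and bound the empirical excess loss of the population optimum. For a single layer, this excess is $O(\sqrt{p/(n\lambda)})$. For unrestricted features, a Gaussian representation gives the localized bound $O(D/\sqrt{n\lambda})$, and solving $D^4\leqslant CD/\sqrt{n\lambda}$ gives the exponent $1/6$. See Appendix C.

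### 3.4. Learnware with the Canonical Specification

**The Submitting Stage** The parties agree on $\psi$, $\lambda$ and $\mathcal F$, and generate RNCME specifications as before. Mao & Li (2026, Appendix C.5) prove that $\|\widehat U-\widetilde U\|_{\rm HS}\leqslant2\lambda^{-1}\sqrt{(1+\ln m)/m}$. Compression therefore adds at most $2\sqrt{(1+\ln m)/(m\lambda)}$ to our bounds on $D$.

**The Deploying Stage** Let $K_{ij}$ be the output Gram matrix between reduced sets $i$ and $j$. By (3),

$$\lambda^{-1}D(\widetilde U_1,\widetilde U_2)^2=\operatorname{tr}(R_1^{\rm T}K_{11}R_1)+\operatorname{tr}(R_2^{\rm T}K_{22}R_2)-2\|R_1^{\rm T}K_{12}R_2\|_1.$$

The market only needs to replace one trace in the original rule by the trace norm of a $d\times d$ matrix. If every submission is within $r$ of its canonical specification, the retrieved learnware is within $4r$ of the smallest canonical distance.

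## 4. Lower Bounds

We now show that none of the four terms can be improved. An *estimator* is any possibly randomized map from $n$ samples to an operator, with no restriction on rank or computation.

### 4.1. Unrestricted Features

**Theorem 4.1.** *Let $\mathcal F=\mathcal F_{\rm all}$, and consider tasks with $Y=X$ on the unit sphere of $\mathbb R^N$ and $\psi(y)=y$.*

*(a) For all $d$ and $\lambda$, there are $N$ and a finitely supported task such that every $U$ of rank at most $d$ has $D(U,U_\star)^2\geqslant\frac1{18}\min\{1,(d\lambda)^{-1}\}$.*

*(b) For all $n$ and $\lambda$, there is $N$ such that every estimator satisfies*

$$\sup_P\ \Pr\left[D(\widehat U,U_\star(P))\geqslant c\min\{1,(n\lambda)^{-1/6}\}\right]\geqslant\tfrac12.$$

By Theorem 3.2, part (a) also shows that the loss bound in Theorem 3.3 has the optimal order.

*Proof Sketch.* For (b), we tilt the uniform distribution toward a subspace of dimension $N/2$. A tilt of order $1/(\lambda N)$ already makes $U_\star$ discard the orthogonal complement. Finding the subspace takes order $\lambda^2N^3$ samples, and missing it costs $D^2\asymp1/(\lambda N)$. See Appendix D.1.

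### 4.2. Single-Layer Features

The next result covers, for example, three-class classification with a Gaussian output kernel.

**Theorem 4.2.** *Suppose that three outputs have affinely independent embeddings. There is $c>0$, depending only on these embeddings, such that the following hold.*

*(a) For all $n$, $\lambda$ and $p\geqslant8\log_2(2n/\lambda)$, there is a family $\mathcal N$ of pseudo-dimension at most $p$ for which every estimator satisfies*

$$\sup_P\ \Pr\left[D(\widehat U,U_\star(P))\geqslant c\min\left\{1,\left(\frac p{n\lambda}\right)^{1/8}\right\}\right]\geqslant\tfrac14.$$

*(b) For all $d$ and $\lambda$, there are a finite family $\mathcal N$ and a task $P$ such that every minimizer of $J_P$ over width-$d$ layers has $D(U,U_\star)\geqslant c\min\{1,(d\lambda)^{-1/4}\}$.*

*Proof Sketch.* A hidden set of neurons receives an undetectable relative advantage of order $\delta^2$. Switching to them shifts the prediction by order $\delta$. This activates another neuron and gives $\lambda U_\star U_\star^*$ mass of order $\delta$ in a new direction. The specification therefore moves by order $\sqrt\delta$. See Appendix D.2.

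## 5. Related Work

**Learnware** Wu et al. (2023) introduced reduced kernel mean embeddings with a shared kernel. Mao & Li (2026) moved to conditional embeddings with privately trained features. We analyze their training step and leave their reduction algorithm unchanged.

**Conditional Mean Embedding** Rates for a fixed kernel are given by Song et al. (2009) and Li et al. (2022). Neural features were introduced by Xu et al. (2021), and Kim et al. (2025) prove minimax prediction rates for them in instrumental variable regression. Guth et al. (2024) study the convergence of random features after alignment. To our knowledge, rates for the trained operator itself, separated from its feature map, have not been established before.

**Kernel Learning and Low-Rank Optimization** The convexity that we use is classical (Lanckriet et al., 2004; Bach et al., 2008; Bach, 2017). The class $\mathcal F_{\rm all}$ is a pointwise-bounded version of the layer-peeled model (Fang et al., 2021). The idea of averaging second-order conditions over directions comes from Montanari (2016) and Mei et al. (2017). For linear objectives over unit-diagonal Gram matrices, Mei et al. obtain a gap of order $1/d$ relative to the range of the objective, and this order is necessary (Briët et al., 2010). Our additive $d^{-2}$ bound for (1) uses in addition the trace-norm bound in (2) and Theorem 3.2.

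## 6. Conclusion

Trained RNCME specifications have a canonical limit, which the market can use through a small change to its comparison rule. Training has a statistical price: the worst-case exponent drops from $1/2$ to $1/6$ for unrestricted features with deterministic labels, and to $1/8$ for a single layer with noise.

These are worst-case results about the regularized target $U_\star$. Theorem 4.1 uses a linear output kernel in growing dimension, and Theorem 4.2 uses constructed families of neurons. We have not determined the exact exponent for the full sigmoid family, or whether Theorem 3.5 extends to local minimizers.

# A. The Proof of the Growth Inequality

The set

$$\mathcal C=\{(U\phi,t):\phi\in\mathcal F,\ t\geqslant\|U\|_{\rm HS}^2\}\subset L^2(P_X;\mathcal G)\times[0,\infty)$$

is convex. Indeed, a convex combination with weight $a$ is realized by $\phi=(\sqrt a\,\phi_1,\sqrt{1-a}\,\phi_2)$ and $U=(\sqrt a\,U_1,\sqrt{1-a}\,U_2)$.

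The function $(f,t)\mapsto\mathbb E\|Z-f\|^2+\lambda t$ is convex, continuous and coercive on the closure of $\mathcal C$. It therefore attains the value $J_P^\star$ at some $(f_\star,t_\star)$. Put $e_\star=Z-f_\star(X)$, so that $\mathbb E\|e_\star\|^2\leqslant1$. First-order optimality gives, for all $U$ and all $\phi\in\mathcal F$,

$$\lambda(\|U\|_{\rm HS}^2-t_\star)-2\mathbb E\langle e_\star,U\phi-f_\star\rangle\geqslant0. \tag{5}$$

**Lemma A.1.** *With $A_\phi=\mathbb E[e_\star\otimes\phi]$,*

$$J_P(U,\phi)-J_P^\star\geqslant\mathbb E\|U\phi-f_\star\|^2+\lambda^{-1}\|\lambda U-A_\phi\|_{\rm HS}^2.$$

*Proof.* The excess loss equals $\mathbb E\|U\phi-f_\star\|^2$ plus the left side of (5). For fixed $\phi$, that left side is $\lambda^{-1}\|\lambda U-A_\phi\|_{\rm HS}^2$ plus a constant independent of $U$. Taking $U=A_\phi/\lambda$ in (5) shows that the constant is nonnegative. $\square$

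**The Proof of Theorem 3.2**

*Proof.* Let $T_\star=\mathbb E[e_\star\otimes f_\star]$. Since $A_\phi U^*=\mathbb E[e_\star\otimes U\phi]$,

$$\lambda UU^*-T_\star=(\lambda U-A_\phi)U^*+\mathbb E[e_\star\otimes(U\phi-f_\star)].$$

When $\lambda\|U\|_{\rm HS}^2\leqslant1$, Cauchy–Schwarz and Lemma A.1 give

$$\|\lambda UU^*-T_\star\|_1\leqslant\frac{\|\lambda U-A_\phi\|_{\rm HS}}{\sqrt\lambda}+\left(\mathbb E\|U\phi-f_\star\|^2\right)^{1/2}\leqslant\sqrt{2(J_P(U,\phi)-J_P^\star)}.$$

Take a minimizing sequence $(U_j,\phi_j)$ of ridge solutions. By (2) the bound applies to it, so $\lambda U_jU_j^*\to T_\star$ in trace norm. Hence $T_\star$ is positive semidefinite, and we can choose $U_\star$ with $\lambda U_\star U_\star^*=T_\star$. The theorem's inequality now follows from (4). Any operator satisfying that inequality is a $D$-limit of $U_j$, which proves uniqueness. $\square$

Along this sequence, $U_j\phi_j\to f_\star$ in $L^2$ and therefore $\|U_j\|_{\rm HS}^2\to t_\star=\|U_\star\|_{\rm HS}^2$. Passing to a subsequence, we assume below that $U_j\phi_j\to f_\star$ almost surely.

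# B. The Details of the Width Bound

We first give a certificate of near-optimality, which is also used for the lower bounds.

**Lemma B.1.** *Let $\mathcal F=\mathcal F_{\rm all}$. Let $U$ be the ridge solution for $\phi$, with residual $e$, and suppose that $U^*e=\tau\phi$ for $\tau=\|U^*e\|$. Let $s,\gamma\geqslant0$ be constants with $\tau+s>0$ and*

$$\mathbb E\left[\frac{e\otimes e}{\tau+s}\right]\preceq\lambda(1+\gamma)I.$$

*Then $J_P(U,\phi)-J_P^\star\leqslant8s+2\gamma^2$. In particular, $D(U,U_\star)=0$ if $s=\gamma=0$.*

*Proof.* Take any $(W,\phi')$, and put $H=W-U$ and $h=H^*e$. Since $\langle e,U\phi\rangle=\tau$,

$$\|Z-W\phi'\|^2\geqslant\|e\|^2+2\langle e,U\phi-W\phi'\rangle\geqslant\|e\|^2+2\tau-2\|\tau\phi+h\|.$$

The inequality $2x\leqslant a+x^2/a$ with $a=\tau+s$ gives

$$2\|\tau\phi+h\|\leqslant2s+2\|(\tau+s)\phi+h\|\leqslant2\tau+4s+2\langle\phi,h\rangle+\frac{\|h\|^2}{\tau+s}.$$

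By (2), $\mathbb E\langle\phi,h\rangle=\lambda\langle U,H\rangle_{\rm HS}$. Taking expectations and adding $\lambda\|U+H\|_{\rm HS}^2$, we obtain

$$J_P(W,\phi')\geqslant J_P(U,\phi)-4s-\gamma\lambda\|H\|_{\rm HS}^2.$$

Rotating $(W,\phi')$ replaces $\lambda\|H\|_{\rm HS}^2$ by $D(U,W)^2$. Let $(W,\phi')$ run through a minimizing sequence of ridge solutions. By Theorem 3.2, the excess loss $G$ of $(U,\phi)$ satisfies

$$G\leqslant4s+\gamma D(U,U_\star)^2\leqslant4s+\gamma\sqrt{2G}\leqslant4s+\gamma^2+G/2.\qquad\square$$

**The Proof of Theorem 3.3**

*Proof.* The distance bound follows from the loss bound and Theorem 3.2. The loss bound is trivial if $d\lambda\leqslant13$, so assume $d\lambda>13$, which implies $d\geqslant14$. Replacing $Z$ by $\mathbb E[Z\mid X]$ changes (1) by a constant, so we may assume that $e$ is a function of $x$.

The pair $(U,\phi)$ is a joint local minimizer of (1). Optimality of each $\phi(x)$ in the ball gives $U^*e=\tau\phi$ with $\tau=\|U^*e\|$.

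For $H:\mathbb R^d\to\mathcal G$ and $\eta(x)\perp\phi(x)$, consider the feasible path

$$\left(U+tH,\ \frac{\phi+t\eta}{\sqrt{1+t^2\|\eta\|^2}}\right).$$

The coefficient of $t^2$ in (1) must be nonnegative:

$$\mathbb E\left[\|H\phi+U\eta\|^2-2\langle e,H\eta\rangle+\tau\|\eta\|^2\right]+\lambda\|H\|_{\rm HS}^2\geqslant0. \tag{6}$$

Let $r=\lceil d/2\rceil$. Let $u_1,\dots,u_r$ be orthonormal right singular vectors for the $r$ smallest singular values of $U$, and let $E$ be their span. Since $\|U\|_1\leqslant1/\lambda$, the norm of $U$ on $E$ is at most $2/(d\lambda)$.

For each $x$, choose a unit vector $b(x)\in E$ whose span contains the projection of $\phi(x)$ onto $E$. For $w\in\mathcal G$ and a real function $a(x)$, set

$$H_i=w\otimes u_i,\qquad\eta_i=a\,(u_i-\langle u_i,b\rangle b).$$

Then $\eta_i\in E$ and $\eta_i\perp\phi$. Moreover,

$$\sum_i\|\eta_i\|^2=(r-1)a^2,\qquad\sum_i\langle u_i,\eta_i\rangle=(r-1)a.$$

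With $s=8/(d\lambda)^2$, we also have $\|H_i\phi+U\eta_i\|^2\leqslant2\|w\|^2\langle u_i,\phi\rangle^2+s\|\eta_i\|^2$. Summing (6) over $i$ gives

$$(2+r\lambda)\|w\|^2+(r-1)\,\mathbb E\left[(\tau+s)a^2-2a\langle e,w\rangle\right]\geqslant0.$$

Choose $a=\langle e,w\rangle/(\tau+s)$. This verifies the hypothesis of Lemma B.1 with

$$\gamma=\frac{2+\lambda}{\lambda(r-1)}\leqslant\frac7{d\lambda},$$

because $r-1\geqslant3d/7$. The excess loss is thus at most $(64+98)/(d\lambda)^2\leqslant(13/(d\lambda))^2$. $\square$

# C. The Details of the Statistical Bounds

Write $U_\star=U_\star(P)$ and $\widehat U_\star=U_\star(P_n)$. The objects $e_\star,f_\star,t_\star$ refer to $P$, and the $\sigma_i$ are independent uniform signs.

## C.1. Two Lemmas

**Lemma C.1.** *Let $\Delta(W,\phi)=P_n\|e_\star\|^2+\lambda t_\star-J_{P_n}(W,\phi)$, and let $\Delta$ be its supremum over $W$ and $\phi\in\mathcal F$. Almost surely, $D(U_\star,\widehat U_\star)^4\leqslant2\Delta$, and*

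$$\Delta(W,\phi)\leqslant2P_n\langle e_\star,W\phi-f_\star\rangle-\lambda(\|W\|_{\rm HS}^2-t_\star). \tag{7}$$

*Proof.* For the sequence in Appendix A, $J_{P_n}(U_j,\phi_j)\to P_n\|e_\star\|^2+\lambda t_\star$ almost surely. Apply Theorem 3.2 for $P_n$ to this sequence and take the limit. For (7), expand $\|e_\star-(W\phi-f_\star)\|^2$ and drop the term $\|W\phi-f_\star\|^2$. $\square$

The second lemma is an offset bound in the sense of Liang et al. (2015). It uses the contraction inequality of Meir & Zhang (2003): for 1-Lipschitz functions $\varphi_i$ and arbitrary real functions $q,g_i$,

$$\mathbb E\sup_h\Big[q(h)+\sum_i\sigma_i\varphi_i(g_i(h))\Big]\leqslant\mathbb E\sup_h\Big[q(h)+\sum_i\sigma_ig_i(h)\Big].$$

**Lemma C.2.** *For fixed $w\in\mathcal G$ and $a>0$, let*

$$\Xi(w)=\sup_{h\in\mathcal G}\left[(P_n-P)\left(|\langle w+h,e_\star\rangle|-|\langle w,e_\star\rangle|\right)-a\|h\|^2\right].$$

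*Then $\mathbb E\,\Xi(w)\leqslant1/(na)$.*

*Proof.* Let $e_i$ be the sampled values of $e_\star$, and let $S=n^{-1}\sum_i\sigma_ie_i$. Symmetrization followed by contraction gives

$$\mathbb E\,\Xi(w)\leqslant\mathbb E\sup_h\left[2\langle h,S\rangle-a\|h\|^2\right]=\frac{\mathbb E\|S\|^2}a\leqslant\frac1{na}.\qquad\square$$

## C.2. The Proof of Theorem 3.4

*Proof.* The labels are deterministic, so $e_\star$ is a function of $X$. For any $W$, the map $W^*e_\star/\|W^*e_\star\|$, with $0/0=0$, therefore belongs to $\mathcal F_{\rm all}$. By (5),

$$\lambda(\|W\|_{\rm HS}^2-t_\star)\geqslant2P\left(\|W^*e_\star\|-\langle e_\star,f_\star\rangle\right). \tag{8}$$

Taking limits in $\langle e_\star,U_j\phi_j\rangle\leqslant\|U_j^*e_\star\|$ gives $\langle e_\star,f_\star\rangle\leqslant\|U_\star^*e_\star\|$ almost surely. Inequality (8) with $W=U_\star$ forces equality. Combining (7) and (8) now yields

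$$\Delta(W,\phi)\leqslant2(P_n-P)\left(\|W^*e_\star\|-\|U_\star^*e_\star\|\right).$$

Let $g$ be a sequence of independent standard Gaussians. Since $W$ is Hilbert–Schmidt, $Wg$ is a well-defined random element of $\mathcal G$. We use the identity $\|W^*e\|=\sqrt{\pi/2}\,\mathbb E_g|\langle Wg,e\rangle|$, familiar from proofs of Grothendieck's inequality (Alon & Naor, 2006). With $w=U_\star g$ and $h=(W-U_\star)g$, it gives

$$\Delta(W,\phi)\leqslant\sqrt{2\pi}\left(\mathbb E_g\Xi(U_\star g)+a\|W-U_\star\|_{\rm HS}^2\right).$$

The left side is invariant under rotation, so the last squared norm may be replaced by $D(W,U_\star)^2/\lambda$. Let $(W,\phi)$ run through a minimizing sequence of ridge solutions for $P_n$, and take expectations. For $x=(\mathbb E D(\widehat U_\star,U_\star)^4)^{1/4}\leqslant1$, Lemmas C.1 and C.2 give

$$x^4\leqslant2\sqrt{2\pi}\left(\frac1{na}+\frac{ax^2}\lambda\right)\quad\text{for every }a>0.$$

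Optimizing over $a$ gives $x^3\leqslant4\sqrt{2\pi/(n\lambda)}$, so $x\leqslant3(n\lambda)^{-1/6}$. Finally, Theorem 3.3 for $P_n$ gives $D(\widehat U,\widehat U_\star)\leqslant5(d\lambda)^{-1/2}$. $\square$

## C.3. The Proof of Theorem 3.5

*Proof.* Feature maps of the same kernel are isometric on their spans. It therefore suffices to consider $\phi=(\sqrt{\pi_j}\,h_j)_j$, where $\pi$ is a positive probability vector. If $W$ has columns $w_j$, then

$$W\phi=\sum_j\sqrt{\pi_j}\,w_jh_j,\qquad\sum_j\sqrt{\pi_j}\,\|w_j\|\leqslant\|W\|_{\rm HS}. \tag{9}$$

In the supremum defining $\Delta$, we may restrict to ridge solutions, for which $\|W\|_{\rm HS}\leqslant1/(2\sqrt\lambda)$.

*Statistical error.* By (5), (7) and (9),

$$\Delta\leqslant\lambda^{-1/2}\sup_{h\in\mathcal N}\|(P_n-P)(e_\star h)\|-2(P_n-P)\langle e_\star,f_\star\rangle.$$

The last term has mean zero. We symmetrize the first term, condition on the sample, and use two standard facts.

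- For vectors $a_i$ in a Hilbert space, $\Pr[\|\sum_i\sigma_ia_i\|\geqslant t]\leqslant2\exp(-t^2/(2\sum_i\|a_i\|^2))$ (Pinelis, 1994).
- For every probability measure $Q$ and $0<t<1$, the $t$-covering number of $\mathcal N$ in $L^2(Q)$ is at most $(C/t)^{Cp}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).

Take $Q$ proportional to $\sum_i\|e_i\|^2\delta_{x_i}$. The process $h\mapsto\|n^{-1}\sum_i\sigma_ie_ih(x_i)\|$ has sub-Gaussian increments with respect to $(P_n\|e_\star\|^2/n)^{1/2}\|h-h'\|_{L^2(Q)}$. Dudley's entropy bound shows that its expected supremum is at most $C(p\,P_n\|e_\star\|^2/n)^{1/2}$. Lemma C.1 then gives

$$\mathbb E D(\widehat U_\star,U_\star)^4\leqslant C\sqrt{p/(n\lambda)}.$$

*Width error.* We use Maurey's sampling argument (see Barron, 1993). Given a ridge solution $W$ as in (9), draw $j_1,\dots,j_d$ independently from $\pi$. Form the layer $d^{-1/2}(h_{j_1},\dots,h_{j_d})$ and the operator with columns $w_{j_l}/\sqrt{d\pi_{j_l}}$.

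At each input, its prediction has mean $W\phi$ and variance at most $\|W\|_{\rm HS}^2/d$. Its expected penalty is $\lambda\|W\|_{\rm HS}^2$. The infimum of $J_{P_n}$ over width-$d$ layers is therefore at most $J_{P_n}^\star+1/(4d\lambda)$. By Theorem 3.2,

$$D(\widehat U,\widehat U_\star)^4\leqslant2\varepsilon+\frac1{2d\lambda}.$$

The triangle inequality completes the proof. $\square$

# D. The Details of the Lower Bounds

## D.1. The Proof of Theorem 4.1

*Proof of (a).* Let $N=2\max\{d,\lceil1/\lambda\rceil\}$, and let $X$ be uniform on the standard basis. Take $\phi(x)=x$ and $U=uI$ with $u=1/(1+\lambda N)$. This is the ridge solution, with $e=(1-u)X$, $\tau=u(1-u)$ and $\mathbb E[e\otimes e/\tau]=\lambda I$. Lemma B.1 gives $U_\star=uI$.

Since $2\leqslant\lambda N\leqslant4\max\{1,d\lambda\}$, every operator of rank at most $d$ has squared distance at least

$$\lambda u^2(N-d)\geqslant\frac{\lambda N}{2(1+\lambda N)^2}\geqslant\frac2{9\lambda N}\geqslant\frac1{18}\min\{1,(d\lambda)^{-1}\}.\qquad\square$$

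*Proof of (b).* Let $N$ be even with $\lambda N\geqslant768$, and put $\beta=48/(\lambda N)\leqslant1/16$. Let $Q$ be the uniform distribution on the sphere, and let $\Pi$ be an orthogonal projection of rank $N/2$.

**The Tasks** Under $Q$, the variable $\xi=2\|\Pi X\|^2-1$ has density proportional to $(1-\xi^2)^{N/4-1}$ and variance $2/(N+2)$. Let $\xi_0$ have this law conditioned on $[-1/4,1/4]$. Define $P_\Pi$ by

$$\xi=\xi_0+\beta,\qquad\rho=\sqrt{(1+\xi)/2},\qquad X=\rho\,\omega_1+\sqrt{1-\rho^2}\,\omega_2.$$

Here $\omega_1$ and $\omega_2$ are uniform on the unit spheres of the range and kernel of $\Pi$, and $\xi_0,\omega_1,\omega_2$ are independent. Then $\rho\geqslant1/2$, $\mathbb E\xi=\beta$ and $\mathbb E\xi^2\leqslant\beta^2+2/N$.

**The Specifications** Take $\phi=\omega_1$ and $U=u\Pi$, where

$$u=\frac{\mathbb E\rho}{1+\lambda N/2}\in\left[\frac1{2\lambda N},\frac2{\lambda N}\right].$$

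The residual is $e=(\rho-u)\omega_1+\sqrt{1-\rho^2}\,\omega_2$. The normal equation holds, and $U^*e=\tau\phi$ with $\tau=u(\rho-u)>0$. Moreover,

$$\mathbb E\left[\frac{e\otimes e}\tau\right]=\lambda\Pi+\frac2{uN}\,\mathbb E\left[\frac{1-\rho^2}{\rho-u}\right](I-\Pi).$$

Since $\lambda uN/2=\mathbb E(\rho-u)$, this operator is at most $\lambda I$ provided that

$$\mathbb E\,\frac{(\rho-u)^2-(1-\rho^2)}{\rho-u}\geqslant0.$$

The numerator is at least $\xi-2u\rho$, and $\rho/(\rho-u)\leqslant2$. As a function of $\xi\in[-1/2,1/2]$, the factor $1/(\rho-u)$ is at least $1$ and is $8$-Lipschitz. The expectation is therefore at least

$$\beta-8\,\mathbb E\xi^2-4u\geqslant\frac\beta2-\frac{16}N-\frac8{\lambda N}\geqslant0.$$

Lemma B.1 gives $U_\star(P_\Pi)=u\Pi$.

**The Separation** By Szarek's entropy estimate for the Grassmann manifold (see Pajor, 1998), there are at least $e^{c_0N^2}$ projections of rank $N/2$ with pairwise distances $\|\Pi-\Pi'\|_{\rm HS}^2\geqslant c_0N$, where $c_0>0$ is absolute. If $\theta_j$ are the principal angles between two of them, then

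$$D(u\Pi,u\Pi')^2=2\lambda u^2\sum_j(1-\cos\theta_j)\geqslant\lambda u^2\sum_j\sin^2\theta_j=\frac{\lambda u^2}2\|\Pi-\Pi'\|_{\rm HS}^2\geqslant\frac{c_0}{8\lambda N}.$$

**The Information Bound** Let $F(x)=-(N/4-1)\ln(1-x^2)$ and $p_0=Q(|\xi|\leqslant1/4)$. Chebyshev's inequality gives $p_0\geqslant1-32/N$. The measures $P_\Pi$ and $Q$ have the same conditional law given $\xi$, so

$$\mathrm{KL}(P_\Pi\|Q)=\ln(1/p_0)+\mathbb E[F(\xi_0+\beta)-F(\xi_0)]\leqslant\frac{64}N+N\beta^2\leqslant2N\beta^2.$$

Here we used $\mathbb EF'(\xi_0)=0$ and $F''\leqslant2N$ on $[-1/2,1/2]$. By Fano's inequality, every rule for identifying $\Pi$ has worst-case error probability at least

$$1-\frac{4608\,n/(\lambda^2N)+\ln2}{c_0N^2}.$$

Take the smallest even $N\geqslant C\lambda^{-1}\max\{1,(n\lambda)^{1/3}\}$. For a large enough $C$, this probability is at least $1/2$. An estimator with error below half the separation would identify $\Pi$, which proves the claim. $\square$

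## D.2. The Proof of Theorem 4.2

We first record the optimality conditions for a finite family of neurons. They are the usual group-lasso conditions.

**Lemma D.1.** *Let $\mathcal N=\{\kappa h:h\in\mathcal N_0\}$ be finite, with $\kappa>0$. Let $f=\sum_ha_hh\ne0$, $e=Z-f$ and $t=\lambda\kappa^{-2}\sum_h\|a_h\|$. Suppose that $\|\mathbb E[eh]\|\leqslant t$ for all $h\in\mathcal N_0$, and that $\mathbb E[eh]=ta_h/\|a_h\|$ whenever $a_h\ne0$. Then $f=f_\star$ and*

$$\lambda U_\star U_\star^*=t\sum_{a_h\ne0}\frac{a_h\otimes a_h}{\|a_h\|}.$$

*Proof.* Take the probability vector $\pi_h\propto\|a_h\|$, the map $\phi=(\sqrt{\pi_h}\,\kappa h)_h$, and the operator $U$ with columns $a_h/(\kappa\sqrt{\pi_h})$. Then $U\phi=f$, and $\lambda UU^*$ is the stated operator. By (9), every competitor $(W,\phi')$ satisfies

$$\lambda\|W\|_{\rm HS}^2-2\mathbb E\langle e,W\phi'\rangle\geqslant\lambda\|W\|_{\rm HS}^2-2\kappa t\|W\|_{\rm HS}\geqslant-\kappa^2t^2/\lambda,$$

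with equality for $(U,\phi)$. Since $\|Z-W\phi'\|^2\geqslant\|e\|^2+2\langle e,f-W\phi'\rangle$, the pair $(U,\phi)$ is optimal. Appendix A then identifies $f_\star$ and $U_\star U_\star^*$. $\square$

**The Neurons** Fix integers $M\geqslant1/\lambda$ and $L\geqslant1$, and put $\delta=(\lambda M)^{-1/2}\leqslant1$. The input consists of independent uniform signs $\chi_0,\chi_1,\chi_2,\xi_1,\dots,\xi_{ML}$. Let $\mathcal N_0$ consist of $\chi_0$, $\chi_1$ and

$$g_j=\chi_0+\delta(\chi_2-\chi_1)+\lambda^{-1/2}\xi_j,\qquad j\leqslant ML.$$

With $\kappa=\sqrt\lambda/4$, all neurons take values in $[-1,1]$ and have mean zero, and $\lambda\kappa^{-2}=16$.

**The Tasks** Let $y_1,y_2,y_3$ be the three outputs. Let $\bar\psi$ be the average of their embeddings, and let $E$ be the plane spanned by the differences of the embeddings. There are linear functionals $\ell_i$ on $E$ with $\sum_i\ell_i=0$ and $\frac13\sum_i\ell_i(z)\psi(y_i)=z$. Let $\Lambda$ bound their norms.

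Any signal $z(X)\in E$ with $\|z\|\leqslant1/(2\Lambda)$ defines a task by

$$\Pr[Y=y_i\mid X]=\tfrac13\left(1+\ell_i(z(X))\right).$$

Then $\mathbb E[Z\mid X]=\bar\psi+z(X)$, and $\mathbb E[Zh]=\mathbb E[zh]$ for every neuron $h$.

Choose unit vectors $v,v'\in E$ with $\langle v,v'\rangle=1/2$. Put $\alpha=1/(128\Lambda)$, $b=\alpha\delta/8$ and $t=16(\alpha+b)$. The task $P_0$ has the signal

$$z_0=(\alpha+t)v\,\chi_0+\big((t+b)v'-\alpha\delta v\big)\chi_1+\big(tv'-(\alpha\delta+b)v\big)\chi_2.$$

Split the indices $j$ into $M$ blocks of size $L$, and let $A$ contain one index from each block. Put $s_A=\operatorname{sgn}(\sum_{j\in A}\xi_j)$, with $\operatorname{sgn}(0)=0$. The task $P_A$ has the signal $z_A=z_0+\theta s_Av$, where $\theta$ is defined by

$$\theta\,\mathbb E[s_A\xi_j]=\eta:=\tfrac{25}8\alpha\sqrt\lambda\,\delta^2\quad\text{for }j\in A.$$

Khintchine's inequality gives $\mathbb E[s_A\xi_j]\geqslant(2M)^{-1/2}$, so $\theta\leqslant5\alpha\delta$. Both signals have norm at most $64\alpha$, so both tasks are well defined.

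**Lemma D.2.** *Under $P_0$, the single neuron $\kappa\chi_0$ attains $J_{P_0}^\star$. Moreover, $D(U_\star(P_A),U_\star(P_0))^2\geqslant\frac32\alpha^2\delta$ for every $A$.*

*Proof.* For $P_0$, take $f=av\chi_0$ with $a=(\alpha+t)/17$. The threshold in Lemma D.1 is $t_0=16a=t-16b/17$. Direct calculation gives

$$\mathbb E[e\chi_0]=t_0v,\qquad\mathbb E[e\chi_1]=(t+b)v'-\alpha\delta v,\qquad\mathbb E[eg_j]=(t_0-\delta b)v-\delta bv'.$$

The third vector has norm at most $t_0$. For the second, $\alpha\delta\leqslant(t+b)/2$ gives

$$\|\mathbb E[e\chi_1]\|^2=(t+b)^2-(t+b)\alpha\delta+\alpha^2\delta^2\leqslant(t+b-\alpha\delta/4)^2=(t-b)^2\leqslant t_0^2.$$

By Lemma D.1, $f$ is optimal and $U_\star(P_0)$ has range $\mathbb Rv$.

For $P_A$, take $f=\frac\alpha Mv\sum_{j\in A}g_j+bv'\chi_1$, whose threshold is $t$. Using $1/(M\sqrt\lambda)=\sqrt\lambda\,\delta^2$, we find

$$\mathbb E[e\chi_0]=tv,\quad\mathbb E[e\chi_1]=tv',\quad\mathbb E[e\chi_2]=tv'-\tfrac{17}8\alpha\delta v,\quad\mathbb E[e\xi_j]=\tfrac{17}8\alpha\sqrt\lambda\,\delta^2v\,\mathbf 1_{j\in A}.$$

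Thus $\mathbb E[eg_j]=tv$ for $j\in A$. For $j\notin A$ it equals $(t-\frac{17}8\alpha\delta^2)v$, which has norm at most $t$. Lemma D.1 gives

$$\lambda U_\star(P_A)U_\star(P_A)^*=t\,(\alpha\,v\otimes v+b\,v'\otimes v').$$

Let $v^\perp\in E$ be a unit vector orthogonal to $v$. The squared distance is at least $\lambda\|U_\star(P_A)^*v^\perp\|^2=\frac34tb\geqslant\frac32\alpha^2\delta$. $\square$

*Proof of Theorem 4.2(a).* Take

$$M=\left\lceil\max\left\{\sqrt{n/(\lambda p)},\,1/\lambda\right\}\right\rceil,\qquad L=\lceil2^{p/2}\rceil.$$

Then $M\leqslant2n/\lambda\leqslant2^{p/8}$ and $|\mathcal N|=ML+2\leqslant2^p$, so the pseudo-dimension is at most $p$.

We compare $P_0^n$ with the uniform mixture of the $P_A^n$, using the second-moment method (Ingster & Suslina, 2003). The likelihood ratio of one sample is $1+\theta\zeta s_A$, where $\zeta=\ell_i(v)/(1+\ell_i(z_0))$ on the event $Y=y_i$. Under $P_0$, the variable $\zeta$ is independent of the $\xi_j$, and $|\zeta|\leqslant2\Lambda$.

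The Fourier coefficient of $s_A$ at a subset of $A$ depends only on the size of that subset, and it vanishes at the empty set. Among the subsets of $A$ of any given positive size, the fraction contained in $A'$ is at most $|A\cap A'|/M$. Parseval's identity therefore gives $0\leqslant\mathbb E[s_As_{A'}]\leqslant|A\cap A'|/M$.

Our choices imply

$$\frac{4n\Lambda^2\theta^2}M\leqslant\frac{100\Lambda^2\alpha^2n}{\lambda M^2}\leqslant\frac p{100}.$$

For independent uniform $A$ and $A'$, the overlap $|A\cap A'|$ is binomial with parameters $M$ and $1/L$. The second moment of the mixture's likelihood ratio is thus at most

$$\mathbb E\,e^{p|A\cap A'|/100}\leqslant\exp\left(Me^{p/100}/L\right)\leqslant\exp(2^{-p/4})\leqslant e^{1/4}.$$

The total variation distance is consequently below $1/2$, so every test errs with probability at least $1/4$ under one of the tasks. An estimator with error below half the separation in Lemma D.2 would give a correct test. Since $\delta^2\geqslant\frac12\min\{1,\sqrt{p/(n\lambda)}\}$, the claim follows. $\square$

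*Proof of Theorem 4.2(b).* Take $L=1$ and $M=\lceil\max\{600d/\alpha^2,1/\lambda\}\rceil$. Let $(U,\phi)$ minimize $J_{P_A}$ over width-$d$ layers, and put $c_j=\mathbb E[\xi_j\,U\phi]$. At most $d$ of these vectors are nonzero. Every neuron is linear in the input signs, so up to a constant independent of $(U,\phi)$,

$$J_{P_A}(U,\phi)=J_{P_0}(U,\phi)-2\eta\sum_j\langle v,c_j\rangle.$$

Let $G=J_{P_0}(U,\phi)-J_{P_0}^\star$. The optimal prediction under $P_0$ is a multiple of $\chi_0$, so Lemma A.1 gives $\sum_j\|c_j\|^2\leqslant G$. Comparing $(U,\phi)$ with the layer made of $d$ copies of $\kappa\chi_0$, which attains $J_{P_0}^\star$, gives

$$G\leqslant2\eta\sum_j\|c_j\|\leqslant2\eta\sqrt{dG}.$$

Hence $G\leqslant4\eta^2d\leqslant40\alpha^2\delta^2d/M$. Theorem 3.2 for $P_0$ yields

$$D(U,U_\star(P_0))^4\leqslant80\alpha^2\delta^2d/M\leqslant\tfrac1{16}\left(\tfrac32\alpha^2\delta\right)^2.$$

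By Lemma D.2 and the triangle inequality, $D(U,U_\star(P_A))\geqslant\frac12\alpha\sqrt\delta$. Since $\delta=(\lambda M)^{-1/2}$, this is at least $c\min\{1,(d\lambda)^{-1/4}\}$. $\square$
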